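# Limits of k-Submodular Maximization with a Knapsack and a Matroid Constraint When Optimal Labels Are Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li, Zhou and Liu maximize a $k$-submodular function under a knapsack and a matroid constraint by searching over supports and labeling each support with a nested greedy algorithm. We ask how far this approach can go if every feasible support is labeled optimally by an oracle. For large constant $k$, beating $\frac{\sqrt5-1}{2}\approx0.618$ by any fixed amount still takes exponentially many queries, even for monotone functions under a cardinality constraint. If the oracle also accepts infeasible supports, the ratio for large $k$ remains strictly below $1-1/e$. In the other direction, for monotone functions and every $k$, we give a randomized algorithm that uses the oracle and has expected ratio $\frac{7-e^{-2}}{12}-\varepsilon\approx0.572-\varepsilon$. For $k\ge4$, this exceeds what polynomially many value queries can achieve.

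**Keywords:** $k$-submodularity · Knapsack constraint · Matroid constraint · Labeling oracle · Query lower bound

## 1 Introduction

Let $G$ be a set of $n$ elements. A *labeling* is a tuple $\boldsymbol x=(X_1,\dots,X_k)$ of disjoint subsets of $G$, and its *support* is $U(\boldsymbol x)=\bigcup_iX_i$. The set of labelings is denoted by $(k+1)^G$. A function $f$ on this set is $k$-submodular [5] if
$$f(\boldsymbol x)+f(\boldsymbol y)\ge f(\boldsymbol x\sqcup\boldsymbol y)+f(\boldsymbol x\sqcap\boldsymbol y)$$
for all $\boldsymbol x,\boldsymbol y$. Here $\boldsymbol x\sqcap\boldsymbol y$ keeps the labels on which $\boldsymbol x$ and $\boldsymbol y$ agree, and $\boldsymbol x\sqcup\boldsymbol y$ keeps all labels on which they do not conflict.

For $k=1$, only a support has to be chosen. Nemhauser and Wolsey [8] proved that polynomially many value queries cannot beat $1-1/e$ for monotone functions under a cardinality constraint. Chekuri et al. [2] reached $1-1/e-\varepsilon$ under a knapsack and a matroid constraint, and Sarpatwar et al. [9] obtained $\frac12(1-e^{-2})$ by greedy swaps.

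For $k\ge2$, choosing the labels is already hard. Without constraints, the greedy algorithm of Ward and Živný [11] has ratio $1/2$ for monotone functions. Iwata et al. [6] improved this to $\frac k{2k-1}$ and proved an exponential query bound above $\frac{k+1}{2k}$. Chen [3] recently showed that $\frac k{2k-1}$ is the exact threshold. Continuous algorithms for the constrained problems were developed by Zhou et al. [13] and Aggarwal [1].

Yu et al. [12] treat a knapsack and a matroid together by separating the two choices. An outer loop changes the support by greedy swaps, and a nested unconstrained algorithm relabels each new feasible support. They state ratios $\frac13(1-e^{-3})$ for monotone functions and $\frac16(1-e^{-2})$ in general. The latter is the product of a labeling ratio $1/3$ and the submodular ratio of [9]. This suggests that a perfect nested algorithm and a better outer loop could recover $1-1/e$ for monotone functions. The bounds of [3, 6] do not exclude this, since one call to a perfect nested algorithm solves their instances.

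We model the perfect nested algorithm by a *labeling oracle* and allow an arbitrary outer loop. Our results concern nonnegative monotone functions.

- For every $\varepsilon>0$ and all sufficiently large $k$, ratio $\frac{\sqrt5-1}2+\varepsilon$ needs exponentially many queries when the oracle labels feasible supports. When it labels arbitrary supports, the same holds for ratio $0.6319<1-1/e$. To our knowledge, $1-1/e$ was the only earlier bound valid in either model.
- With the oracle for feasible supports, expected ratio $\frac{7-e^{-2}}{12}-\varepsilon$ is attainable in polynomial time for every $k$ and every fixed $\varepsilon>0$. Since $\frac{7-e^{-2}}{12}>\frac47$, the oracle breaks Chen's threshold for all $k\ge4$.
- Greedy relabeling can undo the gain of a swap. On a simple instance, the algorithms of [12], as printed, never terminate, and all their iterates are arbitrarily far from optimal.

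Section 2 contains the model, this instance and our algorithm. Section 3 proves the lower bounds, and Sect. 4 proves the approximation ratio.

## 2 Preliminaries

### 2.1 k-Submodular Function

Write $\boldsymbol x\preceq\boldsymbol y$ if $X_i\subseteq Y_i$ for all $i$. Let $(v,i)$ be the labeling that only gives label $i$ to $v$, and put $f_{\boldsymbol x}((v,i))=f(\boldsymbol x\sqcup(v,i))-f(\boldsymbol x)$ for $v\notin U(\boldsymbol x)$. The function is *monotone* if these marginals are nonnegative. It is *orthant submodular* if they are nonincreasing in $\boldsymbol x$.

**Lemma 1** [11]**.** *A monotone function is $k$-submodular if and only if it is orthant submodular.*

A *fractional labeling* is a vector $y\in R_+^{G\times[k]}$ whose *masses* $|y_v|=\sum_iy_{v,i}$ are at most 1. The multilinear extension $F(y)$ is the expectation of $f$ when each $v$ independently receives label $i$ with probability $y_{v,i}$. Its derivative $\partial_{v,i}F(y)$ is the expected marginal of $(v,i)$ with respect to the labels of the other elements.

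**Lemma 2** (see [13])**.** *If $f$ is monotone and $k$-submodular and $y\le y'$, then $0\le\nabla F(y')\le\nabla F(y)$. Consequently,*
$$\langle y'-y,\nabla F(y')\rangle\le F(y')-F(y)\le\langle y'-y,\nabla F(y)\rangle .$$

### 2.2 k-Submodular Maximization with a Labeling Oracle

Let $(G,\mathcal L)$ be a matroid given by an independence oracle, let $w_v\ge0$ be weights, and let $B$ be a budget. For a nonnegative monotone $k$-submodular $f$, the problem is
$$\mathrm{OPT}=\max\{f(\boldsymbol x): w(U(\boldsymbol x))\le B,\ U(\boldsymbol x)\in\mathcal L\}.\tag{1}$$
A set is *feasible* if it satisfies both constraints. Algorithms may evaluate $f$ at any labeling, feasible or not. They also have the following oracle.

**Definition 1.** *The* labeling oracle *receives a labeling $\boldsymbol x^0$ and a set $S\subseteq G\setminus U(\boldsymbol x^0)$ such that $U(\boldsymbol x^0)\cup S$ is feasible. It returns a labeling $\boldsymbol x$ with support $S$ that maximizes $f(\boldsymbol x\sqcup\boldsymbol x^0)$. The* unrestricted *labeling oracle does not require feasibility.*

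The labeling oracle solves exactly the subproblem that [12] passes to its nested greedy algorithm. Our lower bounds hold for every way of breaking ties, and our algorithm calls the oracle only with an empty fixed part.

We also use randomized swap rounding.

**Lemma 3** [2]**.** *Given a point $z$ of a matroid polytope, one can sample in polynomial time, without access to an objective, an independent set $S$ with the following properties. The events $v\in S$ have probabilities $z_v$ and are pairwise negatively correlated. For every monotone submodular $h$, the expectation of $h(S)$ is at least the multilinear extension of $h$ at $z$.*

### 2.3 Algorithm

The algorithms MK-KM and MK-KM' of [12] first fix three or two elements of an optimal solution, chosen greedily. They then repeat two steps:

1. Perform the feasible insertion or swap of largest positive density, which is the gain divided by the weight of the entering element.
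2. Relabel all unfixed elements greedily.

With an exact second step, every iteration increases $f$. With a greedy second step, this can fail.

**Proposition 1.** *For all $k\ge2$ and $N\ge3$, there is a monotone instance with $\mathrm{OPT}=6N+7$ on which MK-KM and MK-KM' run forever and every iterate has value at most 24.*

*Proof.* Take $N$ heavy elements of weight 12, each adding 6 under any label, and three light elements of weight 1. The matroid allows at most two light elements, and $B=12N+2$.

Suppose that $n_1$ light elements have label 1 and $n_2$ have other labels. If $n_1=0$, they contribute $0,4,7,7$ for $n_2=0,1,2,3$. If $n_1\ge1$, they contribute $5+n_2$. When $n_1=0$, the marginals for $n_2=0,1,2$ are $5,2,0$ for label 1 and $4,3,0$ for other labels. When $n_1\ge1$, they are 0 and 1 respectively, and $n_2\le1$ whenever an element can be added. So Lemma 1 applies, and $\mathrm{OPT}=6N+7$.

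The fixed elements are heavy. Any move that brings in another heavy element has density at most $1/2$. The algorithms therefore insert two light elements, with densities 5 and 1, and reach $(n_1,n_2)=(1,1)$. The best move now swaps the element of label 1 for the third light element. It gives $(0,2)$ and has density 1. Greedy relabeling restores $(1,1)$, and this repeats forever. ∎

Our algorithm keeps the nested form but works with fractional supports. Fix $\varepsilon\in(0,1/2)$, and define
$$\sigma=1-\frac1e,\qquad \mu(t)=\frac54+\frac12\ln(1-t)+\frac1{4e^2(1-t)^2}\quad(0\le t\le\sigma).$$
The function $\mu$ is positive. The inner routine labels a fractional support $z$ greedily and returns a score for each element. The outer routine moves $z$ along these scores.

**Algorithm 1.** Fractional Greedy $(f,z)$

1. Let $\tau=\max_{v,i}f((v,i))$ and $y(0)=0$. Divide $[0,1]$ into $\lceil4n^2/\varepsilon\rceil$ equal slots.
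2. At the start of each slot, estimate every $\partial_{v,i}F$ at the current point to within $\varepsilon\tau/(4n)$ by averaging sampled marginals.
3. For each $v$, take the label $i$ with the largest estimate. During the slot, let $\hat d_v(t)$ be this estimate and raise $y_{v,i}(t)$ at rate $z_v$.
4. After the last slot, return $\hat u=\hat d(1)+\int_0^\sigma\mu(t)\hat d(t)\,dt$.

**Algorithm 2.** Ascent and Relabeling

1. For each feasible labeling $\boldsymbol x^0$ with at most $\lceil\varepsilon^{-4}\rceil$ elements, record $\boldsymbol x^0$ and run steps 2–4.
2. Put $f'(\boldsymbol x)=f(\boldsymbol x\sqcup\boldsymbol x^0)$ and $B'=B-w(U(\boldsymbol x^0))$. Contract $U(\boldsymbol x^0)$ in the matroid. Delete all loops and all elements of weight above $\varepsilon^3B'$. Let $P$ be the resulting matroid polytope intersected with $\langle w,z\rangle\le B'$, and let $\tau=\max_{v,i}f'((v,i))$. Skip steps 3–4 if no element remains or $\tau=0$.
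3. Set $J=\lceil4n^2/\varepsilon^2\rceil$ and $z^1=0$. For $j=1,\dots,J$, compute $\hat u^j$ by Algorithm 1 on $(f',z^j)$, and let $z^{j+1}$ be the Euclidean projection of $z^j+\hat u^j/(2\tau\sqrt J)$ onto $P$.
4. For each $j\le J$, round $(1-\varepsilon)z^j$ to a set $S_j$ by Lemma 3. If $w(S_j)\le B'$, record the oracle's labeling of $U(\boldsymbol x^0)\cup S_j$.
5. Return the best recorded labeling.

Weighting gradients along a path goes back to non-oblivious local search [4]. Applying online gradient ascent [14] to scores that do not depend on the optimum follows [1]. The enumeration and the treatment of overflow follow Kulik et al. [7].

## 3 Analysis of the Lower Bounds

We hide a set $O$ containing a fraction $p$ of the elements, together with a correct label for each of its elements. Hidden labels are also used in [3, 6]. The new requirement is that the correct labels must be *suboptimal* on the supports that an algorithm can find, although they are much better than other labels on $O$ itself.

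Fix a rational $p\in(0,1/2)$. Put $q=1-p$, $T_0=1/p-1/q$, and
$$g(T)=\int_0^T(1-ps)e^{-qs}\,ds=\frac pq\Big[T_0-(T_0-T)e^{-qT}\Big].\tag{2}$$
This function is increasing and concave on $[0,1/p]$.

The variables $a,b,c$ will count correctly labeled elements of $O$, wrongly labeled elements of $O$, and labeled elements outside $O$, all divided by $|O|$. They range over
$$\mathcal D=\{(a,b,c)\ge0:\ a+b\le1,\ c\le q/p\}.$$
Throughout this section $T=a+b+c$, so $T\le1/p$ on $\mathcal D$. Define
$$m(b,c)=1-q\,g(c/q)-\frac pq\big(1-e^{-qb/p}\big),$$
$$\varphi(a,b,c)=p\,g(b/p)+q\,g(c/q)+a\,m(b,c),\qquad \Delta=\varphi-g(T).$$
These formulas are smooth on all of $R^3$.

**Lemma 4.** *The following hold.*

1. *On $\mathcal D$, all first partial derivatives of $\varphi$ are nonnegative and all second ones are nonpositive. Also $\varphi(1,0,0)=1$.*
2. *$\Delta$ and $\nabla\Delta$ vanish on the line $\Lambda=\{(0,pT,qT):T\in R\}$.*
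3. *$\Delta<0$ at every point of $\mathcal D$ with $a+b=pT$, $a>0$ and $T<T_0$.*

*Proof.* Differentiation gives
$$\varphi_a=m(b,c),\qquad\varphi_b=(1-a-b)e^{-qb/p},\qquad\varphi_c=(1-a)g'(c/q).\tag{3}$$
Using (2) and $pT_0=1-p/q$, we obtain
$$m(pT,qT)=(1-pT)e^{-qT}=g'(T).\tag{4}$$
On $\mathcal D$, each expression in (3) is nonincreasing in each variable. The last two are nonnegative, and $m(b,c)\ge m(1,q/p)=g'(1/p)=0$. Also $\varphi(1,0,0)=m(0,0)=1$. This proves part 1.

On $\Lambda$ we have $\varphi=g(T)$, and all three derivatives in (3) equal $g'(T)$. This proves part 2.

For part 3, fix $T$ and consider the points $(pT-b,b,qT)$ with $0\le b\le pT$. By (4),
$$m(b,qT)=(1-pT)e^{-qT}+\frac pq\big(e^{-qb/p}-e^{-qT}\big).$$
Hence the derivative of $\varphi$ along this segment is
$$\varphi_b-\varphi_a=p\,(T_0-T)\big(e^{-qb/p}-e^{-qT}\big).$$
It is positive for $b<pT$. The value at $b=pT$ is $g(T)$, so all other values are smaller. ∎

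Next we make the function depend only on $T$ near $\Lambda$. We use the cutoff technique of Vondrák [10] and check that it preserves the inequality in part 3.

**Lemma 5.** *Fix $T_1<T_0$. There is a constant $K$, depending only on $p$, with the following property. For each $\eta\in(0,1)$, put $\bar g(T)=g(T)+K\eta(1-e^{-T})$. Then there are $\delta>0$ and a smooth function $\tilde\varphi$ on $\mathcal D$ such that:*

1. *Its first partial derivatives are nonnegative, its second ones are nonpositive, and $\tilde\varphi(1,0,0)\ge1$.*
2. *$\tilde\varphi=\bar g(T)$ if $|a+b-pT|\le\delta$ and $a\le\delta$.*
3. *$\tilde\varphi\le\bar g(T)$ if $|a+b-pT|\le\delta$ and $T\le T_1$.*

*Proof.* Let $\rho$ be the Euclidean distance to $\Lambda$. Lemma 4 and Taylor's theorem give $|\Delta|=O(\rho^2)$ and $\|\nabla\Delta\|=O(\rho)$ on $\mathcal D$. All implicit constants here are independent of $\eta$.

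Fix a smooth $\chi_0:R\to[0,1]$ equal to 0 on $(-\infty,-2]$ and to 1 on $[-1,\infty)$. Put $\chi=\chi_0(\eta\ln\rho)$, with $\chi=0$ on $\Lambda$. Then $\chi$ vanishes for $\rho\le\rho_0:=e^{-2/\eta}$. Its first derivatives are $O(\eta/\rho)$, and its second derivatives are $O(\eta/\rho^2)$. Define
$$\tilde\varphi=\bar g(T)+\chi\Delta .$$

Apply the product rule to $g(T)+\chi\Delta$. Each first or second derivative is a convex combination of the same derivatives of $g(T)$ and $\varphi$, plus terms that differentiate $\chi$. By the bounds above, these extra terms are $O(\eta)$. On $\mathcal D$, the first derivatives of $1-e^{-T}$ are at least $e^{-1/p}$, and its second derivatives are at most $-e^{-1/p}$. So a large enough $K$ gives the required signs. At $(1,0,0)$ we have $\rho=1$ and $\chi=1$. This proves part 1.

Under the assumptions of part 2, the distance to $(0,pT,qT)$ is at most $\sqrt6\,\delta$. So part 2 holds whenever $\delta\le\rho_0/3$.

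Finally, consider the compact set of points of $\mathcal D$ with $T\le T_1$, $\rho\ge\rho_0$ and $\Delta\ge0$. By Lemma 4, none of them satisfies $a+b=pT$. For small $\delta$, therefore, none satisfies $|a+b-pT|\le\delta$. Thus $\chi\Delta\le0$ under the assumptions of part 3. ∎

**Theorem 1.** *For every $\varepsilon>0$ there are $k_0$ and $c_0>0$ such that the following holds for all $k\ge k_0$. Consider randomized algorithms for problem (1) with monotone $f$, even when the constraints reduce to a cardinality constraint.*

1. *With the value oracle and the labeling oracle, expected ratio $\frac{\sqrt5-1}2+\varepsilon$ requires at least $e^{c_0n}$ queries for infinitely many $n$.*
2. *With the value oracle and the unrestricted labeling oracle, the same is true of expected ratio $0.6319$.*

*Proof.* We use parameters $p$, $T_1\in[1,T_0)$ and $\theta\in[0,1]$, chosen at the end. For the unrestricted oracle we require
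$$g(T_1)+\theta T_1\ge1+\theta.\tag{5}$$
Apply Lemma 5 with a small $\eta$, and let $k\ge2/\delta$. Take $n$ such that $r=pn$ is an integer. The constraint is $|U(\boldsymbol x)|\le r$.

Choose a uniformly random $r$-element set $O$, and give each of its elements an independent uniform correct label. Each labeling $\boldsymbol x$ then has coordinates $(a,b,c)\in\mathcal D$, with $T=|U(\boldsymbol x)|/r$. Define
$$f(\boldsymbol x)=\min\{1+\theta,\ \tilde\varphi(a,b,c)+\theta T\}+\eta|X_1|/n,$$
$$f_0(\boldsymbol x)=\min\{1+\theta,\ \bar g(T)+\theta T\}+\eta|X_1|/n.$$
The function $f_0$ does not depend on the hidden choices.

Adding $(v,i)$ increases one coordinate by $1/r$, and this coordinate is determined by $(v,i)$. By Lemma 5, $\tilde\varphi+\theta T$ is therefore monotone and orthant submodular. Truncating at a constant and adding $\eta|X_1|/n$ preserve both properties. So $f$ is nonnegative, monotone and $k$-submodular, and the same holds for $f_0$. The correct labeling of $O$ shows that $\mathrm{OPT}\ge1+\theta$ for $f$.

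Call a labeling *typical* if $a\le\delta$ and $|a+b-pT|\le\delta$. On typical labelings, $f=f_0$. Now fix any labeling. The number $r(a+b)$ is hypergeometric with mean $rpT$. Given $O$, the number $ra$ is binomial with at most $r$ trials and success probability $1/k\le\delta/2$. By Hoeffding's inequalities, the labeling is atypical with probability at most $3e^{-\delta^2r/2}$.

Consider a labeling query $(\boldsymbol x^0,S)$. Let $\hat{\boldsymbol x}$ extend $\boldsymbol x^0$ by giving label 1 to all of $S$, and suppose that $\hat{\boldsymbol x}$ is typical. Every other extension $\boldsymbol x$ with the same support has the same $T$ and the same $a+b$. If $T\le T_1$, Lemma 5 gives $f(\boldsymbol x)\le f_0(\boldsymbol x)$. If $T>T_1$, the support is infeasible and the oracle is unrestricted. Then (5) shows that the minimum in $f_0$ equals $1+\theta$, so again $f(\boldsymbol x)\le f_0(\boldsymbol x)$. In both situations,
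$$f(\boldsymbol x)\le f_0(\boldsymbol x)<f_0(\hat{\boldsymbol x})=f(\hat{\boldsymbol x}).$$
Thus $\hat{\boldsymbol x}$ is the unique optimal extension for both $f$ and $f_0$.

Take an algorithm making at most $Q$ queries. Fix its random choices and run it on $f_0$. Its value queries, the extensions $\hat{\boldsymbol x}$ of its labeling queries, and its output form at most $Q+1$ labelings independent of the hidden choices. If all are typical, induction on the queries shows that the run on $f$ is identical. The output has $T\le1$, and $f\le3$ everywhere. Averaging, we find an instance $f$ on which the expected output value is at most
$$g(1)+\theta+(K+1)\eta+9(Q+1)e^{-\delta^2r/2}.$$
Since $\eta$ can be arbitrarily small, any fixed ratio above $\frac{g(1)+\theta}{1+\theta}$ requires $Q\ge e^{\Omega(n)}$. It remains to choose the parameters.

**Case 1: the oracle accepts feasible supports.** Take $T_1=1$ and $\theta=0$. We have $T_0>1$ exactly when $p<p_*=\frac{3-\sqrt5}2$. As $p$ increases to $p_*$, the value $T_0$ tends to 1, and (2) gives
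$$g(1)\longrightarrow\frac{p_*}{1-p_*}=\frac{\sqrt5-1}2.$$
A rational $p<p_*$ close enough to $p_*$ proves part 1.

**Case 2: the oracle is unrestricted.** Take $p=1/11$, so that $T_0=9.9$. Let $T_1=9.5$ and $\theta=1/800$. By (2), $g(T_1)>0.9899$. Since $\theta(T_1-1)=0.010625$, condition (5) holds. Moreover, $g(1)=0.99-0.89e^{-10/11}<0.631428$, so
$$\frac{g(1)+\theta}{1+\theta}<0.63189.$$
This proves part 2. ∎

## 4 Analysis of the Algorithm

We first study one run of Algorithm 1 on $(f,z)$ in which all estimates have the required accuracy. Let
$$H(z)=\max\{F(y):|y_v|=z_v\text{ for all }v\}.$$
Fix any labeling $o$ with support $O$, and identify it with its 0–1 vector. Define
$$d_v(t)=\max_i\partial_{v,i}F(y(t)),\qquad s(t)=\langle z,d(t)\rangle,\qquad D(t)=\langle\mathbf 1_O-z,d(t)\rangle,$$
and $V(t)=F(y(t))$. Each $d_v$ is nonincreasing by Lemma 2. Since $|y_v(t)|=tz_v$, we have $V(1)\le H(z)$.

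All marginals lie in $[0,\tau]$. The random labelings at times $t<t'$ can be coupled so that they differ with probability at most $n(t'-t)$. Hence each estimate is within $\varepsilon\tau/(2n)$ of the true derivative throughout its slot. Away from the slot endpoints, it follows that
$$s(t)-\varepsilon\tau\le V'(t)\le s(t).\tag{6}$$

The first inequality is a form of the usual interpolation between the optimum and the greedy solution [6, 13].

**Lemma 6.** *For $0\le t<1$,*
$$f(o)\le f(\emptyset)+D(t)+s(t)+\int_0^t\frac{s(b)}{1-b}\,db.$$

*Proof.* Put $\Psi(t)=F(y(t)+(1-t)o)$ and $M(t)=\frac{\Psi(t)-V(t)}{1-t}$. Lemma 2 gives
$$\Psi'(t)\ge-\langle o,\nabla F(y(t)+(1-t)o)\rangle\ge-M(t).$$
Therefore
$$M'(t)=\frac{\Psi'(t)-V'(t)+M(t)}{1-t}\ge-\frac{s(t)}{1-t}.$$
We have $M(0)=f(o)-f(\emptyset)$. Lemma 2 also gives $M(t)\le\langle o,\nabla F(y(t))\rangle\le s(t)+D(t)$. Integrating proves the claim. ∎

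The second inequality is where relabeling enters. It shows that if wrong labels cause a large loss, the same support has a better labeling. Define
$$\kappa(t)=\begin{cases}-\ln(1-t),&0\le t\le\sigma,\\ 2,&\sigma<t\le1.\end{cases}$$
Then $\int_0^1\kappa=(1-2/e)+2/e=1$.

**Lemma 7.** *We have* $f(o)\le H(z)+D(1)+\int_0^1\kappa(t)s(t)\,dt$.

*Proof.* Split $s=\beta+\gamma$, where
$$\beta(t)=\sum_{v\in O}z_vd_v(t),\qquad\gamma(t)=\sum_{v\notin O}z_vd_v(t).$$
Let $\bar o$ have coordinates $\bar o_{v,i}=z_vo_{v,i}$. Let $y^b$ agree with $y(b)$ on $O$ and with $y(1)$ outside $O$. Then $y^b\ge y(b)$, and Lemma 2 gives
$$V(1)-F(y^b)\le\int_b^1\beta(t)\,dt.\tag{7}$$

The vector $y^b+o-b\bar o$ is a fractional labeling with mass 1 on each element of $O$. Let $\Phi(b)$ be its value under $F$. By Lemma 2, $\Phi(0)\ge f(o)$ and
$$\Phi(1)\le V(1)+\sum_{v\in O}(1-z_v)d_v(1)=V(1)+D(1)+\gamma(1).\tag{8}$$
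Since $y^b$ is nondecreasing in $b$ and $o-b\bar o\ge(1-b)\bar o$, we also have
$$-\Phi'(b)\le L(b):=\langle\bar o,\nabla F(y^b+(1-b)\bar o)\rangle.$$

We bound $L$ in two ways. First, $L(b)\le\langle\bar o,\nabla F(y(b))\rangle\le\beta(b)$. Second, the vector $y^b+(1-b)\bar o$ has masses exactly $z$. So Lemma 2 and (7) yield
$$(1-b)L(b)\le H(z)-F(y^b)\le H(z)-V(1)+\int_b^1\beta(t)\,dt.$$
Use the second bound for $b\le\sigma$ and the first for $b>\sigma$. Since $\int_0^\sigma\frac{db}{1-b}=1$, changing the order of integration gives
$$\int_0^1L(b)\,db\le H(z)-V(1)+\int_0^1\kappa(t)\beta(t)\,dt.$$
Together with (8), this shows that
$$f(o)\le H(z)+D(1)+\gamma(1)+\int_0^1\kappa(t)\beta(t)\,dt.$$
Finally, $\gamma$ is nonincreasing and $\int_0^1\kappa=1$, so $\gamma(1)\le\int_0^1\kappa\gamma$. ∎

Put $\alpha=\frac{7-e^{-2}}{12}$. The weight $\mu$ combines the two lemmas as follows.

**Lemma 8.** *The output of Algorithm 1 satisfies $0\le\hat u_v\le2\tau$ for all $v$, and*
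$$3\alpha f(o)\le3H(z)+\langle\hat u,\mathbf 1_O-z\rangle+3\varepsilon\tau.$$

*Proof.* For $t\le\sigma$, integration gives
$$W(t):=\int_t^\sigma\mu=\frac34(1-t)+\frac12(1-t)\ln(1-t)-\frac1{4e^2(1-t)}.$$
Thus
$$\mu(t)+\frac{W(t)}{1-t}+\kappa(t)=2,\qquad 1+W(0)=3\alpha<2.$$
Integrate Lemma 6 against $\mu$ and add Lemma 7. The coefficient of $s(t)$ is then 2 on all of $[0,1]$. With $u=d(1)+\int_0^\sigma\mu(t)d(t)\,dt$, we get
$$3\alpha f(o)\le H(z)+W(0)f(\emptyset)+2\int_0^1s(t)\,dt+\langle u,\mathbf 1_O-z\rangle.$$
By (6), $\int_0^1s\le H(z)-f(\emptyset)+\varepsilon\tau$. The resulting coefficient of $f(\emptyset)\ge0$ is negative, so that term can be dropped. The weights defining $\hat u$ sum to less than 2. Hence $0\le\hat u_v\le2\tau$ and $|\hat u_v-u_v|\le\varepsilon\tau/n$, and the claim follows. ∎

**Theorem 2.** *For every $k$ and every nonnegative monotone $k$-submodular $f$, Algorithm 2 returns a feasible solution of problem (1) with expected value at least $\big(\frac{7-e^{-2}}{12}-8\varepsilon\big)\mathrm{OPT}$. It calls the labeling oracle only on feasible supports. For fixed $\varepsilon$, its running time is polynomial when each oracle call counts as one step.*

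*Proof.* Feasibility holds by construction. There are polynomially many choices of $\boldsymbol x^0$. Each projection is a convex quadratic program over a polytope with a polynomial separation oracle. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\varepsilon$. We assume this event until the last step.

*Enumeration.* An optimal solution with at most $\lceil\varepsilon^{-4}\rceil$ elements is recorded in step 1. Otherwise, order the labeled elements of an optimal solution greedily by marginal gain, and let $\boldsymbol x^0$ consist of the first $\lceil\varepsilon^{-4}\rceil$.

Each remaining optimal element has marginal at most $\varepsilon^4\mathrm{OPT}$ with respect to $\boldsymbol x^0$. At most $\varepsilon^{-3}$ of them are deleted in step 2. The others form a labeling $o$ with support $O$, where
$$\mathbf 1_O\in P,\qquad f'(o)\ge(1-\varepsilon)\mathrm{OPT}.$$
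If steps 3–4 are skipped, then $f(\boldsymbol x^0)=f'(o)$ and we are done. Otherwise $0<\tau\le\mathrm{OPT}$, because every remaining element can be added to $\boldsymbol x^0$ feasibly. From now on, $F$ and $H$ refer to $f'$.

*Ascent.* Let $\lambda=1/(2\tau\sqrt J)$. Projection onto $P$ does not increase the distance to $\mathbf 1_O$, so
$$2\lambda\langle\hat u^j,\mathbf 1_O-z^j\rangle\le\|z^j-\mathbf 1_O\|^2-\|z^{j+1}-\mathbf 1_O\|^2+4\lambda^2\tau^2n.$$
Summing over $j$ shows that the average of the inner products is at most $2n\tau/\sqrt J\le\varepsilon\tau$. By Lemma 8, some $z=z^j$ satisfies
$$H(z)\ge\alpha f'(o)-\tfrac43\varepsilon\tau\ge(\alpha-3\varepsilon)\mathrm{OPT}.\tag{9}$$

*Rounding.* Let $y$ attain $H(z)$. Let $h(S)$ be the expected value of $f'$ when each $v\in S$ independently draws its label from $y_v/z_v$. If $z_v=0$, use any fixed label. The function $h$ is an average of nonnegative monotone submodular functions, and its multilinear extension at $z$ equals $H(z)$. This extension is concave along nonnegative directions. So Lemma 3 gives
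$$E[h(S_j)]\ge(1-\varepsilon)H(z).$$
The algorithm does not need to know $y$. Whenever $w(S_j)\le B'$, the oracle's labeling has value at least $h(S_j)$.

It remains to bound the loss from overflow, which cannot occur if $B'=0$. Otherwise put $Z=w(S_j)/B'$. Lemma 3 gives $E[Z]\le1-\varepsilon$ and $\mathrm{Var}(Z)\le\varepsilon^3$. All weights are at most $B'/2$, so $S_j$ splits into at most $2Z+1$ independent sets of weight at most $B'$. On each of them $h\le\mathrm{OPT}$. When $Z>1$, subadditivity therefore gives
$$h(S_j)\le(2Z+1)\mathrm{OPT}\le\frac{3(Z-E[Z])^2}{\varepsilon^2}\,\mathrm{OPT}.$$
So overflow costs at most $3\varepsilon\,\mathrm{OPT}$ in expectation.

By (9), the expected output value is at least $(\alpha-7\varepsilon)\mathrm{OPT}$ when the estimates are accurate. Inaccurate estimates cost at most a further $\varepsilon\,\mathrm{OPT}$. ∎

## 5 Discussion

Replacing the nested greedy algorithm of [12] by an exact one changes the approximability of the monotone problem. As $k$ grows, value queries alone cannot beat $1/2$ by a constant [3, 6]. With optimal labels on feasible supports, the best ratio in this limit lies between $\frac{7-e^{-2}}{12}\approx0.572$ and $\frac{\sqrt5-1}2\approx0.618$. Choosing the support thus remains harder than maximizing a monotone submodular function, even when labeling costs nothing.

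We have not determined the exact threshold in this interval, and the bound $0.6319$ for the unrestricted oracle is not optimized. The lower bounds require large $k$. They also apply to the class of nonnegative, possibly non-monotone functions, whereas the analysis of our algorithm needs monotonicity.

## References

1. Aggarwal, V.: Geometry-dependent approximation for non-monotone $k$-submodular maximization. arXiv:2610.04049 (2026)
2. Chekuri, C., Vondrák, J., Zenklusen, R.: Dependent randomized rounding via exchange properties of combinatorial structures. In: Proceedings of FOCS, pp. 575–584 (2010)
3. Chen, S.: A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677 (2026)
4. Filmus, Y., Ward, J.: Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput. **43**(2), 514–542 (2014)
5. Huber, A., Kolmogorov, V.: Towards minimizing $k$-submodular functions. In: Proceedings of ISCO, pp. 451–462 (2012)
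6. Iwata, S., Tanigawa, S., Yoshida, Y.: Improved approximation algorithms for $k$-submodular function maximization. In: Proceedings of SODA, pp. 404–413 (2016)
7. Kulik, A., Shachnai, H., Tamir, T.: Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. Math. Oper. Res. **38**(4), 729–739 (2013)
8. Nemhauser, G.L., Wolsey, L.A.: Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res. **3**(3), 177–188 (1978)
9. Sarpatwar, K.K., Schieber, B., Shachnai, H.: Constrained submodular maximization via greedy local search. Oper. Res. Lett. **47**(1), 1–6 (2019)
10. Vondrák, J.: Symmetry and approximability of submodular maximization problems. SIAM J. Comput. **42**(1), 265–304 (2013)
11. Ward, J., Živný, S.: Maximizing $k$-submodular functions and beyond. ACM Trans. Algorithms **12**(4), 47:1–47:26 (2016)
12. Yu, K., Li, M., Zhou, Y., Liu, Q.: Guarantees for maximization of $k$-submodular functions with a knapsack and a matroid constraint. In: AAIM 2022, LNCS 13513, pp. 156–167 (2022)
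13. Zhou, H., Huang, L., Wang, B.: Improved approximation algorithms for $k$-submodular maximization via multilinear extension. In: Proceedings of ICLR (2025)
14. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of ICML, pp. 928–936 (2003)
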